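# Estimation and Selection of Additive Components on Engineered Features: Minimax Exponents Without a Joint Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Additive models are often fitted to products and other functions of the same covariates. Such features need not have a joint density. We study a generalized additive model with a known link and a fully observed functional covariate. The raw scalar covariates have a conditional density bounded above and below on a box, the features are analytic and pairwise functionally independent, and the components have Hölder smoothness $r>1/2$. All rates are up to logarithmic factors.

For a fixed number of features, the components are identified up to the finite-dimensional solution space of a functional equation. Under a transversality condition at finitely many feature values, we determine the minimax exponent from the solutions that are too rough to belong to the model. It equals Stone's exponent $r/(2r+1)$ for monomial features, but $r/(2r+k)$ for two sums of $k$ covariates on the unit cube and their product.

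We then allow $s$ active components among all products of bounded order of $d$ covariates on $[-1,1]^d$. With the identity link, $d\ge s^2$ polynomial in $n$, and $s$ between 3 and a stated power of $n$, the minimax squared error is $(s^2/n)^{2r/(2r+1)}$ rather than the usual $s\,n^{-2r/(2r+1)}$. Its square root is the smallest signal level at which components can be selected.

*Key words and phrases:* abelian relation; concurvity; functional covariate; interaction; minimax rate; variable selection.

## 1. Introduction

Stone (1985, 1986) showed that the components of an additive model can be estimated at the univariate rate $n^{-r/(2r+1)}$. With $s$ active components among polynomially many, the squared error becomes $s\,n^{-2r/(2r+1)}$ (Koltchinskii and Yuan (2010); Raskutti, Wainwright and Yu (2012)). Du et al. (2019) and Liu et al. (in press) added a functional covariate, and Ferrere, Gamboa and Loubes (2026) studied unknown dependent designs. Results about individual components normally assume that components cannot nearly cancel. This is imposed through a joint density, a restricted eigenvalue, or the absence of concurvity (Breiman and Friedman (1985); Buja, Hastie and Tibshirani (1989)).

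Our question comes from the data analysis of Liu et al. To look for interactions in biscuit dough, they give nonparametric components to three standardized ingredients, their squares and their pairwise products. These nine features lie on a three-dimensional manifold. Even without the squares, the identity

$$\log|z_1z_2|-\log|z_1|-\log|z_2|=0 \tag{1.1}$$

holds in $L^2$. Smooth approximations of the logarithm therefore cancel to any relative accuracy, and all the assumptions above fail. Can the components still be estimated and selected, and how well?

We give three answers, all up to logarithmic factors.

1. For any fixed family of pairwise independent analytic features, Stone's rate holds away from finitely many feature values and modulo a finite-dimensional space of identities such as (1.1).
2. If the features are transversal at those values, we obtain the global minimax exponent. Smooth identities cannot be identified. Rough identities can be, but only through their singularities, and this may be slower than Stone's rate.
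3. For sparse product interactions with the identity link and many covariates, undetectable interactions can combine through (1.1) to imitate one main effect. The effective sample size becomes $n/s^2$.

To our knowledge, the rates in 2 and 3 are new.

Identities such as (1.1) are the abelian relations of web geometry. Their local finite dimensionality is classical, and deriving differential equations for them is Abel's method; see Pereira and Pirio (2015), and Pirio (2005) for rational features. Linear features were studied by Petersen, Smith and Solmon (1979) and Buhmann and Pinkus (1999), and an age–period–cohort structure by Lee et al. (2015). We need a version of Abel's method that tolerates $L^2$ errors and stays sharp at singular values.

Our estimator follows the optimal recovery approach of Donoho (1994), Cai and Low (2004) and Juditsky and Nemirovski (2020). Lemma 4 adapts the margin argument of Schapire et al. (1998). The factor $s^2$ has the same origin as in the estimation of sparse linear functionals (Collier, Comminges and Tsybakov (2017)).

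Section 2 gives the model and the estimator, Section 3 the main results, and Section 4 applications. Section 5 concludes. The proofs are in the Appendix.

## 2. Model and estimation

### 2.1 Model with engineered features

We observe $n$ independent copies of $(Y,Z,X)$. Here $Z$ lies in a compact box $\Omega\subset\mathbb R^d$ with nonempty interior, and $X\in L^2[0,1]$. For known features $u_1,\dots,u_p$ and a known inverse link $\psi$,

$$E(Y\mid Z,X)=\psi(\eta_\theta),\qquad \eta_\theta=\sum_{j=1}^p h_j\{u_j(Z)\}+\int_0^1\alpha(t)X(t)\,dt. \tag{2.1}$$

Let $I_j=u_j(\Omega)$, and let $\mu_j$ be the law of $u_j$ under the uniform distribution on $\Omega$. Write $Th=\sum_jh_j\circ u_j$, and let $\operatorname{sd}$ denote standard deviation under that uniform distribution.

The parameter $\theta=(h,\alpha)$ ranges over

$$\Theta=\{(h,\alpha):\|h_j\|_{C^r(I_j)}\le R\text{ for all }j,\ \|\alpha\|_{C^{r'}}\le R\},\qquad r,r'>1/2.$$

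Functions in $C^r$ have $k=\lceil r\rceil-1$ derivatives, the last being Hölder of order $r-k$. The target is $h$, and $\alpha$ is a nuisance parameter.

A *relation* is a tuple $\rho=(\rho_1,\dots,\rho_p)$, with $\rho_j$ continuous on $I_j$ outside a finite set, such that $T\rho$ is constant almost everywhere. Tuples that agree outside finite sets are identified. Let $\mathcal R$ be the space of relations, and $\mathcal R_r$ the subspace with all components in $C^r$. Both contain the constant tuples.

Adding an element of $\mathcal R_r$ to $h$ changes the predictor only by a constant. We therefore measure error by

$$\|h\|_*^2=\inf_{\rho\in\mathcal R_r}\sum_j\int(h_j-\rho_j)^2\,d\mu_j.$$

### 2.2 Estimation by bias-minimizing weights

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm. For the identity link, put $y_i=Y_i$. Otherwise, compute the pilot $\tilde\eta$ of Lemma 6 on half of the sample, and on the other half put

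$$y_i=\tilde\eta_i+\{Y_i-\psi(\tilde\eta_i)\}/\psi'(\tilde\eta_i).$$

Write the parameter set as a union of convex symmetric sets $\Theta_1,\dots,\Theta_M$. Without sparsity $M=1$; with sparsity there is one set for each support. Choose a finite family $\mathcal L$ of linear functionals and a number $\epsilon>0$, both specified in the proofs.

For each $\ell\in\mathcal L$ and each pair $(a,b)$, find weights $w$ with $\|w\|_n\le1/\epsilon$ that minimize

$$\sup_{\theta\in\Theta_a+\Theta_b}|\ell(\theta)-\langle w,\eta_\theta\rangle_n|. \tag{2.2}$$

The estimator is any parameter $\hat\theta$ such that

$$|\langle w,y-\eta_{\hat\theta}\rangle_n|\le1\quad\text{for all these }w, \tag{2.3}$$

and is zero if there is none. It does not use the density of the covariates.

## 3. Asymptotic properties

We use the following conditions, with a fixed constant $C_0$ large enough to admit standard normal errors.

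**C1:** Given $X$, the density of $Z$ relative to the uniform law on $\Omega$ lies in $[1/C_0,C_0]$. Also $P(\|X\|_{L^2}\le C_0)\ge1/2$.

**C2:** The function $\psi$ is twice continuously differentiable with $\psi'>0$. The error $\varepsilon=Y-\psi(\eta_\theta)$ satisfies $E(e^{|\varepsilon|/C_0}\mid Z,X)\le2$.

**C3:** There are $p\ge2$ fixed features, real analytic near $\Omega$. For $j\ne k$, the gradients of $u_j$ and $u_k$ are linearly independent at some point of $\Omega$.

Condition C1 places the usual density assumption on the raw covariates rather than on the features.

We say that the minimax rate is $a_n$ *up to logarithms* if there is a constant $C$ with two properties:

- Some estimator has loss at most $a_n(\log n)^C$ with probability tending to one, uniformly over the model.
- For large $n$, every estimator has loss at least $a_n(\log n)^{-C}$ with probability at least $1/3$ under some distribution in the model.

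Call $t$ a *regular value* of $u_j$ if, at some interior point of $\Omega$ with $u_j=t$, the gradient of $u_j$ is linearly independent of each other gradient. Let $E_j$ be the set of remaining values in $I_j$.

**Theorem 1.** *Assume C1–C3.*

*(a) Each $E_j$ is finite and $\mathcal R$ is finite-dimensional. The $j$th component of a relation is analytic on $I_j\setminus E_j$.*

*(b) Let $J_j\subset I_j\setminus E_j$ be compact sets with nonempty interiors. For the loss*

$$\inf_{\rho\in\mathcal R}\max_j\sup_{J_j}|\hat h_j-h_j-\rho_j|,$$

*the minimax rate is $n^{-r/(2r+1)}$ up to logarithms.*

Theorem 1 discards all relations, including the identifiable ones. To recover those, we need a condition at the exceptional values.

**C4 (transversality):** For each $j$, each $t\in E_j$ and each side $\pm$ of $t$ that lies in $I_j$, there is $\lambda=\lambda^\pm_{j,t}>0$ such that

$$\mu_j\{v:0<\pm(v-t)\le\tau\}\le C\tau^\lambda|\log\tau|^C\quad\text{for small }\tau.$$

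There is also a map $\pi(x,y)$, analytic near the origin of $\mathbb R\times\mathbb R^{d-1}$, that sends $\{x>0\}$ injectively into $\Omega$ and satisfies there

$$u_j\circ\pi=t\pm x^m,\qquad|\det D\pi|\ge cx^{m\lambda-1},\qquad u_k\circ\pi=t_k+x^{m_k}v_k(x,y)\quad(k\ne j).$$

Here $m\ge1$ and $m_k\ge0$ are integers, $v_k$ is analytic, and $v_k(0,\cdot)$ is not constant.

The number $\lambda$ is the real log canonical threshold familiar from singular learning theory (Watanabe (2009)). The substantive requirement is the last one: on the chart, no other feature is asymptotic to a shifted multiple of a power of $|u_j-t|$. Section 4 verifies C4 for monomials and shows that it cannot be omitted.

Under C4, Lemma 2 shows that every relation has convergent expansions

$$\rho_j(t\pm\tau)=\sum_{\gamma,l}c^\pm_{\gamma,l}\,\tau^\gamma(\log\tau)^l. \tag{3.1}$$

The integers $l\ge0$ are bounded. The possibly complex exponents $\gamma$ lie in finitely many progressions $\gamma_0+\{0,1/m,2/m,\dots\}$ that do not depend on $\rho$.

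A *singularity* of $\rho$ is either of the following, at any $j$ and $t\in E_j$.

- A nonzero $c^\pm_{\gamma,l}$ with $\operatorname{Re}\gamma<r$, where $\tau^\gamma(\log\tau)^l$ is not a nonnegative integer power of $\tau$. Its *weight* is $(r-\operatorname{Re}\gamma)/(2r+\lambda^\pm)$.
- A nonzero jump $c^+_{\gamma,0}-(-1)^\gamma c^-_{\gamma,0}$ at an interior $t$, for an integer $0\le\gamma<r$. Its weight is $(r-\gamma)/\{2r+\max(\lambda^+,\lambda^-)\}$.

Let $\kappa(\rho)$ be the largest weight of a singularity of $\rho$, or zero if there is none. Only finitely many weights can occur.

**Theorem 2.** *Assume C1–C4. For the loss $\|\hat h-h\|_*$, the minimax rate is $n^{-\kappa}$ up to logarithms, where*

$$\kappa=\min\Big\{\frac r{2r+1},\ \min_{\rho\in\mathcal R\setminus\mathcal R_r}\kappa(\rho)\Big\}.$$

*The inner minimum is omitted if $\mathcal R=\mathcal R_r$.*

**Remark 1.** A rough relation is detected at its most visible singularity, and the least visible relation limits the rate. The lower bounds in Theorems 1 and 2 use only a locally quadratic bound on the Kullback–Leibler divergence. They therefore hold separately for Gaussian, logistic and Poisson responses.

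We next let the number of covariates diverge. Take $\Omega=[-1,1]^d$ and the features $z_A=\prod_{i\in A}z_i$ with $1\le|A|\le q$. By Corollary 1 below, $\mathcal R_r$ consists of constants, so $\|h\|_*^2=\sum_A\operatorname{sd}\{h_A(z_A)\}^2$.

A rule *selects at level* $a$ if, under every distribution in the model, with probability at least $3/4$ it keeps all components with standard deviation at least $a$ and no constant component.

**Theorem 3.** *Fix $q\ge2$. Let the link be the identity, and assume C1–C2 with $C_0$ independent of $d$. Restrict $\Theta$ to at most $s$ nonzero components, where*

$$3\le s\le\min\{n^{1/2},\,n^{(2r-1)/(2r+q)}\},\qquad s^2\le d\le n^{C_0}.$$

*Put $a_n=(s^2/n)^{r/(2r+1)}$.*

*(a) For the loss $\|\hat h-h\|_*$, the minimax rate is $a_n$ up to logarithms. The lower bound already holds for a single main effect.*

*(b) For some $C$ and all large $n$, selection is possible at level $a_n(\log n)^C$ and impossible at level $a_n(\log n)^{-C}$.*

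**Remark 2.** The rate exceeds the ordinary sparse additive rate $\sqrt s\,n^{-r/(2r+1)}$ by the factor $s^{(2r-1)/(4r+2)}$. When $r\ge1+q/2$, the theorem reaches $s\asymp\sqrt n$, where the proof shows that uniform consistency fails. Even for bounded $s$, selection needs a stronger signal than the testing rate $n^{-2r/(4r+1)}$ that governs additive white noise models (Ingster and Stepanova (2014)).

## 4. Applications to products and sum scores

**Corollary 1.** *Let $u_j(z)=\prod_iz_i^{a_{ji}}$, $j=1,\dots,p$, be nonconstant monomials on any box, with $p\ge2$ and pairwise nonproportional exponent vectors. Then C3 and C4 hold, and $\kappa=r/(2r+1)$. The space $\mathcal R_r$ consists of constants if and only if the features that never vanish on $\Omega$ have linearly independent exponent vectors.*

Consider the biscuit dough model (5.6) of Liu et al. A component in $Z_i^2$ can be absorbed into the component in $Z_i$, so the two must be merged. Six monomials remain. On a box of strictly positive covariates, their components are not identified. If every covariate range contains zero, as it does after standardization, they are identified up to constants. Under C1–C2 they can then be estimated at Stone's rate, up to logarithms. Thus centering the covariates before forming the products is what identifies this model.

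**Example 1 (the dimension returns).** On $[0,1]^{2k}$, let

$$u_1=z_1+\dots+z_k,\qquad u_2=z_{k+1}+\dots+z_{2k},\qquad u_3=u_1u_2.$$

Then C3 and C4 hold, and the components are identified up to constants, but $\kappa=r/(2r+k)$. These three univariate functions are as hard to estimate as one function of $k$ variables.

**Example 2 (C4 is needed).** On $[0,1]^2$, let $u_1=z_1$ and $u_2=z_1+z_1^2z_2$. All relations are constant. Yet the minimax error is at least of order $n^{-(2r+1)/(4r+6)}$, which is slower than Stone's rate for every $r>1/2$.

## 5. Discussion and concluding remarks

For transversal analytic features, one functional equation determines both what is identified and how fast it can be estimated. Products are harmless when their number is fixed, but they change the minimax rate when the number of active components grows.

Several questions remain open. We have not determined the logarithmic factors, the global exponent without C4, or the rate in Theorem 3 for $d<s^2$ or for nonlinear links. The estimator uses the smoothness constants, and in Theorem 3 it searches over supports. Whether group SCAD attains these rates, and how measurement error in $X$ changes them, is not addressed.

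## Appendix: Proofs

Constants $c,C$ may change between occurrences and do not depend on $n$ or $\theta$. In Section A.5 they also do not depend on $s$ or $d$. We write $a\preceq b$ for $a\le C(\log n)^Cb$.

We use one elementary inequality repeatedly. Let $g$ have bounded Hölder seminorm of order $r$ on an interval containing a point $t$ and a subinterval $I'$ of length $b$. If $t$ is within $3b$ of $I'$, then

$$|g(t)|\le Cb^r+Cb^{-1}\int_{I'}|g|. \tag{A.1}$$

To see this, replace $g$ by its Taylor polynomial and use equivalence of norms on polynomials of bounded degree.

### A.1 Differential equations for the components

Fix $j$. Consider the interior points of $\Omega$ where $\nabla u_j$ is independent of each other gradient. They form a dense, open, bounded semianalytic set, which has finitely many connected components (Bierstone and Milman (1988), Section 2). Its image under $u_j$ is a finite union of open intervals, dense in $I_j$. Hence $E_j$ is finite.

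We use two kinds of local coordinates $(x,y)$, called *windows*.

**Regular windows.** Let $t\notin E_j$, and take a point as in the definition of a regular value. Each $u_k$, $k\ne j$, has nonzero differential along the level set. Moving the point within that set, we can make each $u_k$ avoid any prescribed finite set, in particular $E_k$. Put $x=u_j-t$, and choose $y$ so that $\partial_{y_1}u_k\ne0$ for all $k\ne j$. Let $D=\partial_x$.

**Singular windows.** Under C4, use the chart $\pi$ on $x>0$, and let $D=x\partial_x$. After shifting and rotating $y$ and shrinking the chart, $v_k$ and $\partial_{y_1}v_k$ do not vanish, and $u_k\notin E_k$ for $x>0$.

In both cases there are functions $c_k$, analytic near the origin, with

$$Du_k=c_k\,\partial_{y_1}u_k\qquad(k\ne j). \tag{A.2}$$

**Lemma 1.** *On a sufficiently small window, there are $N\ge1$ and an $N\times N$ matrix $\Gamma(x)$, analytic near $x=0$, with the following property. Suppose*

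$$F(x,y)=G(x)+\sum_{k\ne j}\phi_k(u_k)$$

*with $G$ and the $\phi_k$ continuous. Then $G=V_N+F_N$, where $V=(V_1,\dots,V_N)$ satisfies*

$$DV=\Gamma(x)V+\zeta(x),\qquad|F_N(x)|+|\zeta(x)|\le C\int|F(x,y)|\,dy. \tag{A.3}$$

*Proof.* Let $\mathcal A$ be the ring of differential operators in $\partial_{y_1}$ whose coefficients are analytic germs in $(x,y)$. The ring of germs is Noetherian, so $\mathcal A$ is left Noetherian (McConnell and Robson (2001), Theorem 1.2.9).

Define elements of $\mathcal A$ by $Q_{0k}=1$ and

$$Q_{i+1,k}=[D,Q_{ik}]+Q_{ik}\,c_k\partial_{y_1}.$$

By (A.2) and induction, $D^i\phi(u_k)=Q_{ik}\phi(u_k)$ for all smooth $\phi$.

The submodules of $\mathcal A^{p-1}$ generated by the successive vectors $(Q_{ik})_{k\ne j}$ stabilize. Thus the $N$th vector is a left linear combination of the earlier ones, for some $N$. Commuting $D$ to the left, we obtain an operator

$$\sum_{i=0}^ND^iP_i,\qquad P_i\in\mathcal A,\quad P_N=1,$$

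that annihilates every smooth function of $u_k$, for each $k\ne j$.

Take a smooth $\chi(y)$ with small support and integral one. With $P_i^*$ the formal adjoint in $y$, put

$$F_i=\int(P_i^*\chi)F\,dy,\qquad a_i=\int P_i^*\chi\,dy.$$

The $a_i$ are analytic and $a_N=1$. Integration by parts gives $\sum_iD^i(a_iG-F_i)=0$. By locally uniform approximation, this holds in the sense of distributions for continuous $\phi_k$.

Set $V_N=G-F_N$ and $V_i=DV_{i+1}+a_iG-F_i$ for $i<N$. Then $V_0=0$ and

$$DV_{i+1}=V_i-a_iV_N+(F_i-a_iF_N),$$

which is (A.3). ∎

**Lemma 2.** *Let $h$ have continuous components, and put $\epsilon_0=\operatorname{sd}(Th)$.*

*(a) Each $t\notin E_j$ has a neighbourhood $U_t$ and a finite-dimensional space $W_t$ of analytic functions such that $h_j$ is within $C\epsilon_0$ of $W_t$ in $L^2(U_t)$.*

*(b) Under C4, each side of $t\in E_j$ has a finite-dimensional space $W_t^\pm$ of functions of the form (3.1) on some interval $(0,\tau_0]$. Moreover $h_j(t\pm\tau)=\varphi(\tau)+e(\tau)$, where $\varphi\in W_t^\pm$ and*

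$$\Big(\tau^{-1}\int_\tau^{2\tau}e^2\Big)^{1/2}\le C\epsilon_0\,\tau^{-\lambda/2}|\log\tau|^N\qquad(\tau\le\tau_0/2). \tag{A.4}$$

*These spaces do not depend on $h$, and they contain the restrictions of $\rho_j$ for all $\rho\in\mathcal R$.*

*Proof.* Apply Lemma 1 to $F$ equal to $Th$ minus its mean. In each window, take the space of last coordinates of solutions of $DV=\Gamma V$.

In a regular window, the solution of (A.3) that vanishes at $x=0$ is bounded by $C\|\zeta\|_{L^1}\le C\epsilon_0$. This gives (a).

In a singular window, the system $xV'=\Gamma(x)V$ has a singularity of the first kind. Its solutions are finite sums of terms $x^\gamma(\log x)^l$ times convergent power series (Coddington and Levinson (1955), Chapter 4). With $\tau=x^m$, this gives (3.1).

Put $\sigma=-\log x$ and $a=m\lambda/2$. By the Jacobian bound in C4, the $L^2[\sigma,\sigma+1]$ norms of $\zeta$ and $F_N$ are at most $C\epsilon_0e^{a\sigma}$. The system becomes

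$$V'=\{-\Gamma(0)+O(e^{-\sigma})\}V-\zeta.$$

First omit the $O(e^{-\sigma})$ term. On the spectral subspace of $-\Gamma(0)$ with real parts at most $a$, integrate forward from $\sigma_0\ge1$. On the complementary spectral subspace, integrate backward from infinity. A forcing term with local $L^1$ norms at most $e^{a\sigma}$ then gives a solution bounded by $C\sigma^Ne^{a\sigma}$, with $C$ independent of $\sigma_0$.

For large $\sigma_0$, the omitted term therefore defines a contraction in the norm $\sup_\sigma\sigma^{-N}e^{-a\sigma}|V(\sigma)|$. So the full system has a solution bounded by $C\epsilon_0\sigma^Ne^{a\sigma}$. This proves (A.4).

Finally, let $\rho\in\mathcal R$. At a regular value, choose a window avoiding the discontinuities of the other components. The relation shows that $\rho_j$ extends continuously to that value. Thus every $\rho_k$ is continuous outside $E_k$. Lemma 1 now applies in each of our windows with $F=0$, which proves the last assertion. ∎

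**Lemma 3.** *The space $\mathcal R$ is finite-dimensional. For compact $J_j\subset I_j\setminus E_j$ and continuous $h$,*

$$\inf_{\rho\in\mathcal R}\sum_j\|h_j-\rho_j\|_{L^2(J_j)}\le C\operatorname{sd}(Th).$$

*Proof.* Let $U$ be a component of $I_j\setminus E_j$. Cover it by a sequence $U_{t_1},U_{t_2},\dots$ whose partial unions are intervals. Let $W^{(k)}$ consist of the functions on the $k$th union whose restrictions lie in $W_{t_1},\dots,W_{t_k}$.

By analyticity, restriction from $W^{(k+1)}$ to $W^{(k)}$ is injective. It is therefore bijective for large $k$, and this defines a finite-dimensional space $W_U$ of functions on $U$.

Fix a large $k$. The local approximations of $h_j$ from Lemma 2(a) agree to $O(\epsilon_0)$ on overlaps. The linear map recording these differences has a finite-dimensional domain and kernel $W^{(k)}$. Hence $h_j$ is within $C\epsilon_0$ of $W_U$, in $L^2$ of any given compact subset of $U$.

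Let $W$ be the direct sum of the $W_U$ over all $j$ and $U$. Then $\mathcal R\subset W$, so $\mathcal R$ is finite-dimensional.

The set where $\nabla u_j\ne0$ and $u_j\notin E_j$ for all $j$ is relatively open and has full measure. Since $\dim W<\infty$, it contains a compact set $\Omega'$ such that every $f\in W$ with $Tf$ almost everywhere constant on $\Omega'$ is a relation.

Enlarge $J_j$ to contain $u_j(\Omega')$, and let $f\in W$ approximate $h$ as above. On $\Omega'$, each $u_j$ has a bounded density. So $Tf$ is within $C\epsilon_0$ of a constant in $L^2(\Omega')$. By finite dimensionality, $f$ is within $C\epsilon_0$ of $\mathcal R$. ∎

### A.2 From stability to estimation

Discard the observations with $\|X_i\|_{L^2}>C_0$. With probability tending to one, at least $n/4$ remain, and their law still satisfies C1–C2. So we may assume $\|X\|_{L^2}\le C_0$. Conditioning on $X$ gives

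$$\operatorname{sd}(Th)^2\le C_0\|\eta_\theta\|_{L^2(P)}^2. \tag{A.5}$$

Let $\xi_i$ be independent, centered and uniformly subexponential. Truncate them at $C\log n$ and apply Hoeffding's inequality. For any $K$ fixed vectors $w$, this gives, with probability $1-O(1/n)$,

$$|\langle w,\xi\rangle_n|\le C\|w\|_n(\log n)\{\log(nK)/n\}^{1/2}\quad\text{for all of them}. \tag{A.6}$$

**Lemma 4.** *Let $\mathcal G$ be a class of functions bounded by $\Lambda\in[1,n]$. For each dyadic $v\in[n^{-1/2},\Lambda]$, let $\mathcal G_v$ be a set with $\log|\mathcal G_v|\le\Lambda^2v^{-2}+C\log n$. Suppose each $f\in\mathcal G$ admits a random $g\in\mathcal G_v$ with $\Pr\{|f(x)-g(x)|>v/4\}\le1/n$ at every point $x$. Then, with probability tending to one, for all such $f$ and $v$,*

$$P(|f|\ge v)\le2P_n(|f|\ge v/2)+C(\Lambda^2v^{-2}+\log n)/n,$$

*where $P_n$ is the empirical law. Consequently,*

$$\|f\|_{L^2(P)}^2\le C\|f\|_n^2+C\Lambda^2(\log n)/n.$$

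*Proof.* For a fixed event $B$, Chernoff's bound gives $P(B)\le2P_n(B)+2t/n$ with probability at least $1-e^{-t}$. Apply it to all the events $\{|g|\ge3v/4\}$, with $t=\log|\mathcal G_v|+\log n$. Then average over the random $g$, using

$$1\{|f(x)|\ge v\}-1/n\le\Pr\{|g(x)|\ge3v/4\}\le1\{|f(x)|\ge v/2\}+1/n.$$

This gives the first claim. Multiply by $v^2$ and sum over $v$ for the second. ∎

**Lemma 5.** *Condition on the design. Let $y=\eta_\theta+\xi+\Delta$, with $\xi$ as in (A.6), and let*

$$\epsilon\ge C(\log n)\{\log(nM|\mathcal L|)/n\}^{1/2}$$

*for a large $C$. Suppose that $|\ell(\theta')|\le1$ whenever $\ell\in\mathcal L$, $\theta'\in\Theta_a+\Theta_b$ and $\|\eta_{\theta'}\|_n\le\epsilon$. Then, outside an event of probability $O(1/n)$, the bound $\|\Delta\|_n\le\epsilon/2$ implies $\max_\ell|\ell(\hat\theta-\theta)|\le3$.*

*Proof.* Scaling toward zero gives $\ell(\theta')\le1+\|\eta_{\theta'}\|_n/\epsilon$ on $\Theta_a+\Theta_b$. Apply the minimax theorem on the compact ball $\|w\|_n\le1/\epsilon$. By symmetry, the minimum of (2.2) is at most one.

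By (A.6), the true parameter satisfies (2.3). Hence $|\langle w,\eta_{\hat\theta-\theta}\rangle_n|\le2$ for every $w$, and the claim follows. ∎

**Lemma 6.** *Assume C1–C3. There is $\epsilon_n\preceq n^{-1/2}$ with the following property. Let $\mathcal L$ contain at most $n^2$ linear functionals of $h$. Suppose each is bounded by one on*

$$\{h:\max_j\|h_j\|_{C^r}\le2R,\ \operatorname{sd}(Th)\le\epsilon_n\}. \tag{A.7}$$

*Then $\max_\ell|\ell(\hat h-h)|\le3$ with probability tending to one, uniformly over the model.*

*Proof.* The predictors are uniformly bounded. Their supremum-norm entropy at scale $v$ is at most $Cv^{-1/\min(r,r')}\le Cv^{-2}$. So Lemma 4 applies to their differences, with $\Lambda$ constant.

We now construct the pilot. For each dyadic $v\in[1/n,C]$, take a $v/8$-net of the predictors. For each pair $g,g'$ in the net, put

$$\phi=\operatorname{sign}(g-g')\,1\{|g-g'|\ge v/2\},\qquad n_\phi=\sum_i|\phi_i|.$$

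Let $\tilde\eta$ be a predictor in the model such that

$$\Big|\sum_i\phi_i\{Y_i-\psi(\tilde\eta_i)\}\Big|\le(\log n)^2v^{-1}n_\phi^{1/2}\quad\text{for all }v\text{ and }\phi.$$

By (A.6), the true predictor $\eta$ qualifies with probability tending to one.

Choose $g,g'$ nearest to $\tilde\eta,\eta$. Then $\phi\cdot(\tilde\eta-\eta)\ge v/4$ where $\phi\ne0$, and $\phi\ne0$ where $|\tilde\eta-\eta|\ge v$. Since $\psi'$ is bounded below on bounded sets, $vn_\phi\preceq v^{-1}n_\phi^{1/2}$. Therefore

$$P_n(|\tilde\eta-\eta|\ge v)\preceq v^{-4}/n.$$

Lemma 4 transfers this bound to $P$. Summing over $v$ gives $\|\tilde\eta-\eta\|_{L^4(P)}^4\preceq1/n$.

On the second half of the sample,

$$y_i=\eta_i+\varepsilon_i/\psi'(\tilde\eta_i)+\Delta_i,\qquad|\Delta_i|\le C(\tilde\eta_i-\eta_i)^2.$$

By Markov's inequality, $\|\Delta\|_n\preceq n^{-1/2}$ with probability tending to one. Take $\epsilon=n^{-1/2}(\log n)^C$ with $C$ large. By Lemma 4 and (A.5), every difference of parameters with empirical norm at most $\epsilon$ satisfies (A.7) with $\epsilon_n=C\epsilon$. Lemma 5 completes the proof. ∎

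### A.3 Proof of Theorem 1

Part (a) was proved in Section A.1.

For the upper bound in (b), enlarge each $J_j$ to a finite union of nondegenerate intervals meeting every component of $I_j\setminus E_j$. Let $\Pi$ and $\Pi_r$ be the orthogonal projections of $\bigoplus_jL^2(J_j)$ onto $\mathcal R$ and $\mathcal R_r$.

For $h$ in (A.7), the tuple $h-\Pi h$ is bounded in $C^r$ on these intervals. By Lemma 3 its $L^2$ norm is $\preceq n^{-1/2}$. Inequality (A.1), with $b=n^{-1/(2r+1)}$, gives

$$\max_j\sup_{J_j}|(h-\Pi h)_j|\preceq n^{-r/(2r+1)}. \tag{A.8}$$

Apply Lemma 6 to the values of $h-\Pi h$ on a grid of mesh $1/n$, divided by this bound. Between grid points the error changes by $O(n^{-1/2})$. This proves the upper bound.

For the lower bound, choose a compact interval in the original $J_1$ that contains no critical value of $u_1$. There $\mu_1$ has a density bounded above and below. Place in it $K\asymp n^{1/(2r+1)}$ disjointly supported functions of width of order $1/K$ and height $cK^{-r}$.

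Make each function a unit combination of $1+\dim\mathcal R$ adjacent translates of one bump, orthogonal in $L^2(dt)$ to the first component of every relation. Subtracting a relation then cannot reduce $L^2(dt)$ distances between sums of these functions. The Varshamov–Gilbert and Fano argument (Tsybakov (2009), Section 2.6) gives the lower bound $cn^{-r/(2r+1)}$. It holds for the losses of both Theorems 1 and 2. ∎

### A.4 Proof of Theorem 2

Choose one small $\tau_0$ for all singular windows. Let $J_j$ consist of the points of $I_j$ at distance at least $\tau_0/2$ from $E_j$. For each side of each exceptional value, put

$$\delta=n^{-1/(2r+\lambda)},\qquad\text{so that}\qquad n^{-1/2}\delta^{-\lambda/2}=\delta^r.$$

**Upper bound.** If $\kappa=0$, the zero estimator suffices. Let $\kappa>0$ and take $h$ in (A.7). Replace $h$ by $h-\Pi_rh$, which is still bounded in $C^r$ and has the same $\operatorname{sd}(Th)$. Then $\rho=\Pi h$ is bounded and orthogonal to $\mathcal R_r$.

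Write $h_j(t\pm\tau)=\varphi+e$ as in Lemma 2(b). On $[\tau_0/2,\tau_0]$, Lemma 3 and (A.4) give

$$\|\varphi-\rho_j(t\pm\cdot)\|\preceq n^{-1/2}. \tag{A.9}$$

By analyticity and finite dimensionality, this holds in any fixed norm on $W_t^\pm$. In particular, $\varphi$ has bounded norm.

Now work on $[\delta,2\delta]$. Three quantities are $\preceq\delta^r$ there in root mean square: the remainder $e$, the Taylor remainder of $h_j$ at $t$, and the part of $\varphi$ with $\operatorname{Re}\gamma\ge r$.

The functions $\tau^\gamma(\log\tau)^l$ are linearly independent on $[1,2]$. Rescaling by $\delta$ multiplies their coefficients by $\delta^\gamma$ and by a unipotent matrix with entries polynomial in $\log\delta$. Hence, for $\operatorname{Re}\gamma<r$,

$$|c_{\gamma,l}(\varphi)-b_{\gamma,l}|\preceq\delta^{r-\operatorname{Re}\gamma}. \tag{A.10}$$

Here $b_{\gamma,0}=(\pm1)^\gamma h_j^{(\gamma)}(t)/\gamma!$ for integers $\gamma\ge0$, and all other $b_{\gamma,l}$ are zero.

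By (A.9) and (A.10), each singular coefficient or jump of $\rho$ with weight at least $\kappa$ is $\preceq n^{-\kappa}$. By the definition of $\kappa$, a relation for which all of these vanish lies in $\mathcal R_r$. They therefore define a norm on the orthogonal complement of $\mathcal R_r$ in $\mathcal R$. It follows that

$$\|\rho\|\preceq n^{-\kappa},\qquad\|\varphi\|\preceq n^{-\kappa}.$$

Together with (A.8), this gives $|h_j|\preceq n^{-\kappa}$ on $J_j$.

Next let $\delta\le\tau\le\tau_0$. The terms of $\varphi$ with $\operatorname{Re}\gamma\ge-\lambda/2$ sum to $\preceq n^{-\kappa}\tau^{-\lambda/2}$. By (A.10), each remaining term is

$$\preceq\delta^r(\tau/\delta)^{\operatorname{Re}\gamma}\le n^{-1/2}\tau^{-\lambda/2}.$$

For $\delta\le\tau<\tau_0/2$, use (A.4) and (A.1) with $b=\tau n^{-1/(2r+1)}$. For $\tau<\delta$, use (A.1) with $I'=[\delta,2\delta]$. In both cases

$$|h_j(t\pm\tau)|\preceq n^{-\kappa}(\tau+\delta)^{-\lambda/2}.$$

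Define $\omega_j=1$ on $J_j$ and $\omega_j(t\pm\tau)=(\tau+\delta)^{-\lambda/2}$ elsewhere. We have shown that every $h$ in (A.7) satisfies

$$|(h-\Pi_rh)_j|\preceq n^{-\kappa}\omega_j.$$

Apply Lemma 6 to these values, divided by their bounds, on grids of mesh $1/n$ in the components of $I_j\setminus E_j$. Since $\delta\ge1/n$, the weight $\omega_j$ changes by a bounded factor between neighbouring grid points. So the same inequality holds for $\hat h-h$.

Finally, C4 and a dyadic decomposition give $\int\omega_j^2\,d\mu_j\preceq1$. Thus $\|\hat h-h\|_*\preceq n^{-\kappa}$.

**Lower bound.** By Section A.3, we may assume $\kappa<r/(2r+1)$. Take $\rho\in\mathcal R\setminus\mathcal R_r$ with $\kappa(\rho)=\kappa$, and adjust a constant so that $T\rho=0$.

At each $t\in E_j$, choose a side with the smallest $\lambda$. Let $P$ be the polynomial formed by the terms of (3.1) on that side with $l=0$ and integer $0\le\gamma<r$. By the definition of the weights, on either side all terms of $\rho_j-P$ have

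$$\operatorname{Re}\gamma\ge\gamma_*:=r-\kappa(2r+\lambda)\in(-\lambda/2,\,r].$$

So the $i$th derivative of $\rho_j-P$ is $O(\tau^{\gamma_*-i}|\log\tau|^C)$.

Let $\chi$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. Near each $t$, replace $\rho_j$ by

$$\tilde\rho_j=P+(\rho_j-P)\chi(\tau/\delta).$$

Summing over dyadic ranges of $\tau$, and using C4, gives

$$\|\tilde\rho_j\|_{C^r}\preceq\max\delta^{\gamma_*-r}=n^\kappa,\qquad\int(\tilde\rho_j-\rho_j)^2\,d\mu_j\preceq\max\delta^{2\gamma_*+\lambda}=n^{2\kappa-1},$$

where the maxima run over the sides of the exceptional values.

Put $h=n^{-\kappa}(\log n)^{-C}\tilde\rho$ with $C$ large. Then $(h,0)\in\Theta$ and $E(Th)^2=o(1/n)$. The sample laws at $(h,0)$ and at zero therefore have divergence $o(1)$.

On each $J_j$, we have $\tilde\rho_j=\rho_j$, and $\mu_j$ has a density bounded below. Since $\rho\notin\mathcal R_r$, it follows that $\|h\|_*\ge cn^{-\kappa}(\log n)^{-C}$. Le Cam's two-point bound completes the proof. ∎

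### A.5 Proof of Theorem 3

Put $\nu=2r/(2r+1)$, $\beta=(2r-1)/(2r+q)$ and

$$\omega_A(t)=(1-|t|+1/n)^{-(|A|-1)/2}.$$

For uniform $z$ and $|A|=m$, the density of $z_A$ is $\{\log(1/|t|)\}^{m-1}/\{2(m-1)!\}$. Hence $E\,\omega_A(z_A)^2\le C$.

**Lemma 7.** *Let $h$ have at most $2s$ nonzero components, each with $C^r$ norm at most $2R$. There are numbers $e_A$, indexed by these components, such that*

$$\sum_Ae_A\le C\sqrt s\,\operatorname{sd}(Th)+2s/\sqrt n,$$

$$|h_A(t)-h_A(0)|\preceq\min\{e_A^\nu\,\omega_A(t),\ e_A^{2r/(2r+q)}\}.$$

*Proof.* Write $z_i=\sigma_ie^{-x_i}$, with independent signs $\sigma_i$ and standard exponential variables $x_i$. The Laguerre addition formula states that

$$L_k^{(m-1)}\Big(\sum_{i\in A}x_i\Big)=\sum_{\sum k_i=k}\ \prod_{i\in A}L_{k_i}(x_i).$$

The $\binom{k+m-1}{m-1}$ products on the right are orthonormal, and $\binom{k-1}{m-1}$ of them have all $k_i\ge1$. For $k\ge q$, this proportion is bounded below by a positive constant depending only on $q$.

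Expand the even part of $h_A$ in the polynomials $L_k^{(m-1)}$. Collect the terms with $k<q$ into $P_A(\log|t|)$, and put $g_A=h_A-P_A(\log|t|)$. Then $G=\sum_Ag_A(z_A)$ is the projection of $Th$ orthogonal to the polynomials in $x$ of degree less than $q$. So $\|G\|\le\operatorname{sd}(Th)$, with norms taken in $L^2$ of the uniform law.

Let $\Pi_A$ be the Hoeffding projection onto functions of $(z_i)_{i\in A}$ that are centered in each variable. It preserves the odd part of $g_A$. By the count above, $\|\Pi_Ag_A\|\ge c\|g_A\|$. Also $\Pi_Ag_B=0$ unless $B\supseteq A$. Thus

$$\|g_A\|\le C\|\Pi_AG\|+C\sum_{B\supsetneq A}\|g_B\|.$$

Each $B$ has at most $2^q$ subsets. Downward induction on $|A|$, followed by the Cauchy–Schwarz inequality over the active sets, gives $\sum_A\|g_A\|\le C\sqrt s\,\|G\|$. Put $e_A=\|g_A\|+n^{-1/2}$, which is at most $C$.

Take $b=ce_A^{2/(2r+1)}$. On $[b,2b]$, the function $P_A(\log t)$ differs from the Taylor polynomial of $h_A$ at zero by $O(e_A^\nu)$ in root mean square. As in (A.10), the nonconstant coefficients of $P_A$ are therefore $\preceq e_A^\nu$.

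Now let $b\in[1/n,1/8]$ be arbitrary. Apply (A.1) to $h_A-P_A(0)$ on the side of zero containing $t$. Use the absolute values in $[|t|+b,|t|+2b]$ if $|t|<1/2$, and those in $[|t|-2b,|t|-b]$ otherwise. This gives

$$|h_A(t)-P_A(0)|\preceq b^r+e_A^\nu+e_A\,b^{-1/2}(1-|t|+b)^{-(m-1)/2}.$$

The choices $b=ce_A^{2/(2r+1)}$ and $b=ce_A^{2/(2r+q)}$, applied at $t$ and at zero, give the two bounds. ∎

**Upper bound.** Put $\epsilon_1=(s/n)^{1/2}(\log n)^{C_1}$. Let $\mathcal G$ consist of the predictors of elements of $\bigcup_{a,b}(\Theta_a+\Theta_b)$ with $L^2(P)$ norm at most $\epsilon_1$. We first apply Lemma 4 to $\mathcal G$.

Suppose $\|g\|_{C^r}\le C$ and $\|g\|_\infty\le a$ on $[-1,1]$. By higher-order reflection and a cutoff, $g$ extends periodically with the same bounds up to constants. By Parseval's identity on dyadic blocks, its absolute Fourier coefficients sum to at most $Ca\sqrt K$ below frequency $K$, and to at most $CK^{1/2-r}$ above it. Their total is therefore at most $Ca^{1-1/(2r)}$.

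Apply this to each $h_A-h_A(0)$. By Lemma 7, (A.5), concavity and $s\le n^\beta$, all the absolute coefficients together sum to at most

$$C(\log n)^C\sum_Ae_A^\beta\le\Lambda_0:=C\sqrt s\,(\log n)^{C+\beta C_1}.$$

The exponent $C$ does not depend on $C_1$. The constant $\sum_Ah_A(0)$ is $O(\Lambda_0)$, because the predictor has norm at most $\epsilon_1$.

Frequencies above $n^C$ contribute $O(1/n)$ uniformly. What remains is a combination of polynomially many bounded atoms. Sample $\lceil C\Lambda_0^2v^{-2}\log n\rceil$ atoms with probabilities proportional to their absolute coefficients, as in Maurey's method. By Hoeffding's inequality, their scaled signed average is within $v/12$ of the combination at each point, with probability at least $1-1/n$. Approximate the functional term by a $v/12$-net.

Lemma 4 thus applies with $\Lambda=C\Lambda_0\log n$. Since $\beta<1$, a large $C_1$ gives

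$$\|f\|_{L^2(P)}^2\le C\|f\|_n^2+\epsilon_1^2/2\qquad(f\in\mathcal G).$$

Scaling toward zero shows that, on each $\Theta_a+\Theta_b$, empirical norm at most $\epsilon=c\epsilon_1$ implies population norm at most $\epsilon_1$. For such parameters, Lemma 7 and $2\nu>1$ give

$$\sum_A\sup_t\frac{|h_A(t)-h_A(0)|^2}{\omega_A(t)^2}\preceq\sum_Ae_A^{2\nu}\le\Big(\sum_Ae_A\Big)^{2\nu}\preceq a_n^2.$$

Let $\mathcal L$ consist of the functionals

$$\frac1{a_n(\log n)^C}\sum_{A\in S}v_A\,\frac{h_A(t_A)-h_A(0)}{\omega_A(t_A)}.$$

Here $|S|\le2s$, the vector $v$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^S$, and the $t_A$ lie on a grid of mesh $1/n$. Then $\log(M|\mathcal L|)\le Cs\log n$, so Lemma 5 applies. It yields

$$\|\hat h-h\|_*\preceq a_n+\sqrt{s/n}\preceq a_n,$$

where the second term is the grid error. Thresholding the estimated standard deviations at this bound proves the positive half of (b).

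**Lower bound.** Let $Z$ be uniform and independent of $X$, let $\alpha=0$, and let the errors be standard normal. Put

$$k=\lfloor(s-1)/2\rfloor,\qquad\delta=\tfrac12(k^2/n)^{1/(2r+1)},\qquad\vartheta=c_0\,\delta^r/\log^2(1/\delta).$$

Choose a smooth even $\phi$ with $\phi(t)=\log|t|$ for $|t|\ge1$ and $\int_0^1\phi=-1$. Define

$$\phi_\delta(t)=\log\delta+\phi(t/\delta),\qquad\bar\phi_\delta(z)=\int_0^1\phi_\delta(zv)\,dv.$$

Both have $C^r$ norm $O(\delta^{-r})$ on $[-1,1]$, and $\bar\phi_\delta(z)=\log|z|-1$ for $|z|\ge\delta$. The function

$$Q(z,z')=\phi_\delta(zz')-\bar\phi_\delta(z)-\phi_\delta(z')-1$$

has mean zero in $z'$ for every $z$. It vanishes when $|zz'|\ge\delta$ and is $O\{\log(1/\delta)\}$ everywhere. Hence

$$\vartheta\|Q\|_\infty\le Cc_0,\qquad n\vartheta^2EQ^2/k^2\le Cc_0^2.$$

Split the indices $2,\dots,k^2+1$ into $k$ blocks of size $k$. Form $S$ by choosing one index uniformly and independently from each block, and put

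$$f_S=\frac\vartheta k\sum_{i\in S}Q(z_1,z_i).$$

For small $c_0$, this belongs to the model and has $2k+1\le s$ components. Whatever $S$ is, its first main effect is $-\vartheta\bar\phi_\delta$, which has standard deviation at least $c\vartheta$.

Conditionally on $z_1$, the summands are independent and centered. For an independent copy $S'$, we therefore have

$$nE_Z(f_Sf_{S'})\le Cc_0^2|S\cap S'|,\qquad nE_Zf_S^4\le3n\vartheta^4k^{-2}EQ^4\le Cc_0^4.$$

Use $e^x\le1+x+x^2$ for $|x|\le1$. The chi-square divergence of the mixture over $S$ from the zero model then satisfies

$$1+\chi^2=E_{S,S'}\big(E_Ze^{f_Sf_{S'}}\big)^n\le E\exp\{Cc_0^2(|S\cap S'|+1)\}.$$

The variable $|S\cap S'|$ is binomial with mean one. So $\chi^2\le1/4$ for small $c_0$, and the total variation distance is at most $1/4$.

Every test between the two hypotheses thus errs with probability at least $3/8$ under one of them. Their first main effects differ by at least $c\vartheta\ge ca_n/\log^2n$, and one of them is zero. This proves the lower bounds in (a) and (b). When $s\asymp\sqrt n$, the quantity $\vartheta$ is bounded away from zero, as claimed in Remark 2. ∎

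### A.6 Proofs for Section 4

**Proof of Corollary 1.** Where no coordinate vanishes, $\log|u_j|=\sum_ia_{ji}\log|z_i|$. So C3 holds, and $E_j$ contains at most zero and the endpoints of $I_j$.

*At $t=0$.* Among the coordinates whose range contains zero, choose $i$ with the largest exponent $m=a_{ji}$. The volume bound in C4 holds with $\lambda=1/m$. In an orthant where $u_j$ has the required sign, keep the other coordinates as $y$ and put

$$|z_i|=x\prod_{l\ne i}|z_l|^{-a_{jl}/m}.$$

Then $u_j=\pm x^m$, and the Jacobian is bounded below. Each other feature is a power of $x$ times a product of powers of the $|z_l|$. This product is nonconstant, by nonproportionality.

*At an endpoint $t\ne0$.* The coordinates occurring in $u_j$ sit at endpoints $z_i^*$ of their ranges, and $\lambda$ is their number. For these coordinates put $z_i=z_i^*(1\pm x/t)^{y_i}$, where $y_i>0$ and $\sum_ia_{ji}y_i=1$. Keep the others. Then $u_j=t\pm x$, and the Jacobian has order $x^{\lambda-1}$.

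Another feature $u_k$ either depends on a retained coordinate, or has first-order coefficient proportional to $\sum_ia_{ki}y_i$. The latter is nonconstant. This proves C4.

*Relations.* Work in logarithmic coordinates on an orthant. For each $k\ne j$, differentiate the relation in a direction orthogonal to $a_k$ but not to $a_j$. This shows that $\rho_j$ is a polynomial in $\log|t|$ on each side of zero, as in Buhmann and Pinkus (1999).

A relation outside $\mathcal R_r$ therefore has a logarithm or a jump at zero, with weight $r/(2r+1/m)\ge r/(2r+1)$. Thus $\kappa=r/(2r+1)$.

In a $C^r$ relation, the component of any feature that vanishes somewhere is constant. Among the other features, a linear dependence of the exponent vectors gives a smooth logarithmic relation. If the vectors are independent, the logarithms of these features are independent coordinates, and all components are constant. ∎

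**Proof for Example 1.** Only the endpoints are exceptional. Parametrize a block near its lower corner by its sum and a point of the simplex. Near its upper corner, do the same with the deficits $1-z_i$. The charts are as follows.

- At the endpoints of $I_1$, put $u_1=x$ or $u_1=k-x$, and keep the second block. Here $\lambda=k$. The feature $u_2$ is symmetric.
- At $u_3=0$, put $u_1=x/u_2$. Again $\lambda=k$, because $\mu_3[0,\tau]\le C\tau^k|\log\tau|$.
- At $u_3=k^2$, put $u_1=k(1-x/k^2)^{y_1}$ and $u_2=k(1-x/k^2)^{1-y_1}$ with $0<y_1<1$. Here $\lambda=2k$.

Each chart satisfies C4. Differentiating a relation in $u_1$ and $u_2$ gives $(t\rho_3')'=0$. So, modulo constants, $\mathcal R$ is spanned by $(\log,\log,-\log)$. Its three singularities all have weight $r/(2r+k)$. ∎

**Proof for Example 2.** Differentiating a relation in $z_2$ shows that it is constant. Take a nonzero smooth $\phi$ supported in $[1,2]$, and put $h_1(t)=-h_2(t)=c\delta^r\phi(t/\delta)$.

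Then $|Th|\le C\delta^{r+1}1\{z_1\le2\delta\}$, so $E(Th)^2\le C\delta^{2r+3}$. On the other hand, $\|h\|_*\ge c\delta^{r+1/2}$. Le Cam's bound with $\delta=cn^{-1/(2r+3)}$ gives the claim. ∎

## References

Bierstone, E. and P. D. Milman (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS 67*, 5–42.

Breiman, L. and J. H. Friedman (1985). Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association 80*, 580–598.

Buhmann, M. D. and A. Pinkus (1999). Identifying linear combinations of ridge functions. *Advances in Applied Mathematics 22*, 103–118.

Buja, A., T. Hastie, and R. Tibshirani (1989). Linear smoothers and additive models. *Annals of Statistics 17*, 453–510.

Cai, T. T. and M. G. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics 32*, 552–576.

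Coddington, E. A. and N. Levinson (1955). *Theory of Ordinary Differential Equations*. McGraw-Hill.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics 45*, 923–958.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics 22*, 238–270.

Du, J., R. Cao, E. Kwessi, and Z. Zhang (2019). Estimation for generalized partially functional linear additive regression model. *Journal of Applied Statistics 46*, 914–925.

Ferrere, B., F. Gamboa, and J.-M. Loubes (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Ingster, Yu. and N. Stepanova (2014). Adaptive variable selection in nonparametric sparse regression. *Journal of Mathematical Sciences 199*, 184–201.

Juditsky, A. and A. Nemirovski (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics 14*, 458–502.

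Koltchinskii, V. and M. Yuan (2010). Sparsity in multiple kernel learning. *Annals of Statistics 38*, 3660–3695.

Lee, Y. K., E. Mammen, J. P. Nielsen, and B. U. Park (2015). Asymptotics for in-sample density forecasting. *Annals of Statistics 43*, 620–651.

Liu, Y., Z. Wang, Y. Zheng, W. K. Härdle, and M. Tian (in press). Estimation and model selection procedures in generalized functional partially additive hybrid model with diverging number of covariates. *Statistica Sinica*. doi:10.5705/ss.202024.0358.

McConnell, J. C. and J. C. Robson (2001). *Noncommutative Noetherian Rings*. American Mathematical Society.

Pereira, J. V. and L. Pirio (2015). *An Invitation to Web Geometry*. Springer.

Petersen, B. E., K. T. Smith, and D. C. Solmon (1979). Sums of plane waves, and the range of the Radon transform. *Mathematische Annalen 243*, 153–161.

Pirio, L. (2005). Abelian functional equations, planar web geometry and polylogarithms. *Selecta Mathematica 11*, 453–489.

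Raskutti, G., M. J. Wainwright, and B. Yu (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research 13*, 389–427.

Schapire, R. E., Y. Freund, P. Bartlett, and W. S. Lee (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics 26*, 1651–1686.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics 13*, 689–705.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Annals of Statistics 14*, 590–606.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
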